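# Necessary and sufficient conditions for partial outer convexification with unbounded control action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manns and Kirches proved that rounding a relaxed control with vanishing integrality gap yields convergent states for Lipschitz semilinear evolution equations with bounded control action. We determine exactly when this holds for admissible unbounded control operators on Banach spaces, such as boundary and point controls. The Lipschitz nonlinearity may also depend on an unbounded observation of the state, subject to a small-gain condition. For a given relaxed control, we obtain a pointwise condition that is necessary and sufficient for the convergence of all roundings. A weaker condition is sufficient, and for two modes also necessary, for the convergence of some rounding. In Hilbert spaces (with $L^2$-well-posedness if the observation is unbounded), both become frequency conditions. Sum-Up-Rounding converges for all data if and only if, in every input direction, the transfer function tends to zero along a vertical line. Binary trajectories are dense in the relaxed ones for all data if and only if its lower limit is zero in every input direction.

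**Mathematics Subject Classification.** 49J45, 49M20, 90C11, 93C25.

## 1. Introduction

Switches in PDE systems often act on a boundary or at a point. The resulting mixed-integer optimal control problems (MIOCPs) have the form

$$
\begin{aligned}
\min_{x,u,v}\quad & J(x,u)\\
\text{s.t.}\quad & \dot x(t)=Ax(t)+Bf(t,z(t),u(t),v(t)),\quad x(0)=x_0,\\
& v(t)\in\{v_1,\dots,v_m\},\qquad 0\le c(x(t),u(t)).
\end{aligned}\tag{MIOCP}
$$

Here $A$ generates a $C_0$-semigroup $(S(t))_{t\ge0}$ on a Banach space $X$, and the control operator $B$ need not map into $X$. The signal $z$ is the state itself or an observation of it, for instance a trace. Rounding leaves $u$ unchanged, so we fix $u$ and write $f_i(t,z):=f(t,z,u(t),v_i)$. Partial outer convexification leads to

$$
\dot x(t)=Ax(t)+B\sum_{i=1}^m\alpha_i(t)f_i(t,z(t)),\qquad x(0)=x_0,\qquad t\in[0,T].\tag{1.1}
$$

**Definition 1.1** (Controls and integrality gap). A *relaxed control* is a measurable $\alpha:[0,T]\to[0,1]^m$ with $\sum_i\alpha_i=1$. It is *binary* if its values are unit vectors $e_i$. We set
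$$\operatorname{gap}(\phi):=\sup_{t\le T}\Big|\int_0^t\phi(s)\,ds\Big|_\infty .$$
A *rounding sequence* for $\alpha$ is a sequence of binary controls $\beta_n$ with $\operatorname{gap}(\beta_n-\alpha)\to0$.

**Definition 1.2** (Sum-Up-Rounding, [16]). Given a grid $(t_l)_l$, set $\beta:=e_i$ on $[t_l,t_{l+1})$, where $i$ is the smallest index that maximizes $\int_0^{t_{l+1}}\alpha_i-\int_0^{t_l}\beta_i$.

On a grid of mesh size $\Delta t$ this gives $\operatorname{gap}(\beta-\alpha)\le(m-1)\Delta t$, see [16, Thm. 5]. The result that we improve is the following.

**Proposition 1.3** (Manns and Kirches [12, Prop. 2.3, Thm. 3.7]). *Let $B=I$ and $z=x$. Let the $f_i$ be Lipschitz in the state and integrable along the relaxed trajectory. Then the states of every rounding sequence converge to the relaxed state in $C([0,T],X)$.*

This removed the differentiability assumptions of Sager, Bock and Diehl [16] and of Hante and Sager [7]. See Hante [6] for semilinear hyperbolic systems, and [3, 5] for the corresponding Filippov–Ważewski theorems. The extension to unbounded control action, such as Dirichlet or Neumann control of the heat equation, is raised as an open problem in [7, Sect. 5].

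Kirches, Manns and Ulbrich [8] later identified complete continuity of the control-to-state map as an abstract sufficient condition, and proved rates under additional regularity. Relaxations are also available for particular parabolic problems with boundary or $H^{-1}$-valued actuators, see [2, 9]. We are not aware of a necessary and sufficient condition on $(A,B)$, or of a relaxation theorem for admissible control operators that applies when complete continuity fails.

### 1.1. Contribution

We treat (1.1) with a well-posed linear part and Lipschitz nonlinearities. A small-gain condition is imposed, which is automatic when $z=x$. We separate two questions that have the same answer for bounded $B$.

1. *Do all rounding sequences converge?* Theorem 2.5 gives a necessary and sufficient condition for each individual problem and relaxed control. It contains Proposition 1.3. With $z=x$ it gives a positive answer for every admissible control operator of an analytic semigroup, which covers the cases named in [7].
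2. *Does some rounding sequence converge?* Theorem 2.6 gives a weaker sufficient condition, which is also necessary for two modes. Its proof uses no compactness.

For any number of modes, Corollary 2.9 characterizes the linear systems for which each question has a positive answer for all data. In the Hilbert setting defined below, the two conditions are that the high-frequency gain has limit zero and that it has lower limit zero. They differ already for a beam with an on/off point force: the relaxation is exact, but Sum-Up-Rounding fails to converge in the energy norm.

Several ideas are borrowed. The error splitting in Lemma 3.1 follows [12, 16]. Lemma 3.6 combines the extremal argument of Lindenstrauss [11] with the norm-increment technique of convex integration [4], and the set $W_{\mathrm r}$ below plays the role of Tartar's wave cone [18]. The conclusion of that lemma is a narrowness property in the sense of Plichko and Popov, see [14]. Plancherel arguments are standard in admissibility theory, see [13, 17].

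### 1.2. Structure of the remainder

Section 2 contains the assumptions, the results and their consequences. The proofs follow in Section 3 and the examples in Section 4. Section 5 concludes, and two appendices collect facts on function spaces and transfer functions.

## 2. Main statements and consequences

Let $X,W,Y$ be real Banach spaces and $B\in\mathcal L(W,X_{-1})$, where $X_{-1}$ is the extrapolation space of $A$. The letter $E$ stands for $L^p$ with $1\le p<\infty$ or, more generally, for an Orlicz heart (Appendix A).

**Assumption 2.1** (Well-posed linear part). To every $x_0\in X$ and every input $w:[0,\infty)\to W$ that is locally in $E$, a *trajectory* $(x,z)$ is assigned linearly. Its state
$$x(t)=S(t)x_0+\int_0^tS(t-s)Bw(s)\,ds$$
is continuous in $X$, and its output $z:[0,\infty)\to Y$ is locally in $E$. Moreover, for every $\tau>0$:

(a) $\|x\|_{C([0,\tau],X)}+\|z\|_{E((0,\tau),Y)}\le K_\tau\big(\|x_0\|+\|w\|_{E((0,\tau),W)}\big)$ for a constant $K_\tau$;

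(b) $(x,z)(\tau+\cdot)$ is the trajectory with initial state $x(\tau)$ and input $w(\tau+\cdot)$.

Trajectories with zero input are called *free*. We put $K:=K_T$, which serves in (a) for all $\tau\le T$. Let $\gamma_\tau$ be the norm of the map $w\mapsto z$ on $(0,\tau)$ for $x_0=0$, and let $\gamma:=\lim_{\tau\downarrow0}\gamma_\tau$.

**Remark 2.2.** For $E=L^p$, this is the usual notion of a well-posed linear system [17]. We speak of the *state case* if $Y=X$ and $z=x$. Then $\gamma=0$, and Assumption 2.1 means that $B$ is $E$-admissible, see [19] for $E=L^p$.

By a preprint of Arora, Preußler and Schwenninger [1, Prop. 2.1], every $L^\infty$-admissible $B$ is $E$-admissible for some Orlicz heart $E$. The state case thus includes every $B$ for which bounded inputs produce $X$-valued states. Our proofs do not use [1].

**Assumption 2.3** (Nonlinearity). The maps $f_i:[0,T]\times Y\to W$ are strongly measurable in $t$ and satisfy $f_i(\cdot,0)\in E((0,T),W)$. They are Lipschitz in the second argument with a constant $L$ such that $L\gamma<1$.

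Both assumptions are in force from now on. By Lemma 3.1, every relaxed control $\alpha$ determines a unique solution
$$\xi(\alpha)=(x,z)\in\mathcal E:=C([0,T],X)\times E((0,T),Y)$$
of (1.1), where $\mathcal E$ carries the sum norm. Let $\mathcal Kw\in\mathcal E$ be the trajectory with initial state $0$ and input $w$. For a vector $w\in W$, define
$$\mathcal K_w:L^\infty(0,T)\to\mathcal E,\qquad \mathcal K_w\phi:=\mathcal K(\phi w).$$

**Definition 2.4** (Compact and relaxable directions).

- $W_{\mathrm c}$ is the set of $w\in W$ for which $\mathcal K_w$ is compact.
- $W_{\mathrm r}$ is the set of $w\in W$ for which there are $\phi_n$ with $|\phi_n|\le1$, $\inf_n\|\phi_n\|_{L^2}>0$ and $\mathcal K_w\phi_n\to0$.

Both sets depend only on the linear part, and $W_{\mathrm c}$ is a closed subspace. In the next two theorems, $\alpha$ is a fixed relaxed control, $(x,z)=\xi(\alpha)$, and $g_i:=f_i(\cdot,z(\cdot))$.

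**Theorem 2.5** (Convergence of all roundings). *The following are equivalent.*

1. *$\xi(\beta_n)\to\xi(\alpha)$ in $\mathcal E$ for every rounding sequence $(\beta_n)_n$.*
2. *$\xi(\alpha^n)\to\xi(\alpha)$ in $\mathcal E$ for all relaxed controls $\alpha^n$ with $\operatorname{gap}(\alpha^n-\alpha)\to0$.*
3. *For all $i,j$, we have $g_i(t)-g_j(t)\in W_{\mathrm c}$ for a.e. $t$ with $\alpha_i(t)\alpha_j(t)>0$.*

**Theorem 2.6** (Convergence of some rounding). *Suppose that, for all $i,j$,*
$$g_i(t)-g_j(t)\in W_{\mathrm r}\quad\text{for a.e. }t\text{ with }\alpha_i(t)\alpha_j(t)>0.\tag{2.1}$$
*Then, for any grids $\mathcal G_n$ with mesh sizes tending to zero, there is a rounding sequence with $\beta_n$ constant on the cells of $\mathcal G_n$ and $\xi(\beta_n)\to\xi(\alpha)$ in $\mathcal E$.*

*Conversely, if $m=2$ and $\xi(\beta_n)\to\xi(\alpha)$ for some binary controls $\beta_n$, then (2.1) holds.*

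To compute the two sets, fix $\lambda>0$ above the growth bound of $S$. Let $G$ be the transfer function from $w$ to $z$ (Appendix B), and put
$$H(s)w:=\big((s-A)^{-1}Bw,\;G(s)w\big),\qquad \eta_w(\omega):=\|H(\lambda+\mathrm i\omega)w\|.$$
In the state case, $\eta_w(\omega)$ is a constant multiple of $\|(\lambda+\mathrm i\omega-A)^{-1}Bw\|$.

We speak of the *Hilbert setting* if $X$ is a Hilbert space and either we are in the state case, or $Y$ is a Hilbert space and $E=L^2$. The *test problem* for $w\in W$ is (1.1) with $m=2$, $f_1\equiv w$, $f_2\equiv0$ and $\alpha\equiv(\frac12,\frac12)$.

**Theorem 2.7** (Frequency criteria). *For $w\in W$, consider the following statements.*

1. *$w\in W_{\mathrm c}$.*
2. *In the test problem, Sum-Up-Rounding on $n$ equal cells gives $\xi(\beta_n)\to\xi(\alpha)$.*
3. *$\lim_{\omega\to\infty}\eta_w(\omega)=0$.*
4. *$\liminf_{\omega\to\infty}\eta_w(\omega)=0$.*
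5. *$w\in W_{\mathrm r}$.*

*Each statement implies the next. In the Hilbert setting, (1)–(3) are equivalent, and (4) and (5) are equivalent.*

Outside the Hilbert setting, (3) does not imply (1), see Example 4.4. In the state case, the following description holds in every Banach space.

**Proposition 2.8.** *In the state case, let $x_\phi$ be the state of $\mathcal K_w\phi$. The following are equivalent, where the suprema run over $|\phi|\le1$ and $t\le T$.*

1. *$w\in W_{\mathrm c}$.*
2. *$\sup\|(S(h)-I)x_\phi(t)\|\to0$ as $h\downarrow0$.*
3. *$\inf_{v\in X}\sup\big\|\int_0^tS(t-s)(Bw-v)\phi(s)\,ds\big\|=0$.*

*In particular, $W_{\mathrm c}=W$ if $B$ maps into $X$, or if $S$ is norm continuous on $(0,\infty)$, for instance analytic.*

Below, "for all data" means for all $m$, $x_0$, $\alpha$ and all $f_i$ that satisfy Assumption 2.3.

**Corollary 2.9.**

(a) *All rounding sequences give convergent trajectories for all data if and only if $W_{\mathrm c}=W$.*

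(b) *The relaxed trajectory is a limit of binary trajectories for all data if and only if $W_{\mathrm r}=W$.*

(c) *In the Hilbert setting, the property in (a) is equivalent to the convergence of Sum-Up-Rounding on equidistant grids for all data, and to $\lim_{\omega\to\infty}\eta_w(\omega)=0$ for all $w$. The property in (b) is equivalent to $\liminf_{\omega\to\infty}\eta_w(\omega)=0$ for all $w$.*

*Proof.* Sufficiency in (a) and (b) follows from Theorems 2.5 and 2.6. For necessity, apply these theorems to the test problems, where $g_1-g_2=w$. Theorem 2.7 then gives (c). □

**Remark 2.10.**

1. Proposition 1.3 is the case $W=Y=X$, $B=I$, $E=L^1$, in which $W_{\mathrm c}=W$. The constraint $\sum_i\alpha_i=1$ is not imposed in [12, Thm. 3.7]. That version follows from Theorem 2.5 (2) with the modes $mf_i$, the weights $\alpha_i/m$ and an additional zero mode.
2. Let $J$ be continuous and $c$ be Lipschitz in $x$. Under (2.1), the objective value of a relaxed feasible point is a limit of objective values of binary controls whose constraint violation tends to zero uniformly.
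3. If $m=2$ and (2.1) fails, the tracking objective $\|\xi-\xi(\alpha)\|_{\mathcal E}$ has relaxed minimum zero and a positive infimum over all binary controls.

## 3. Proofs of the main statements

We first reduce the problem to a linear one and show that inputs can be cut and moved in time. These two facts underlie the proofs of Theorems 2.5 and 2.6. The frequency criteria come last.

### 3.1. Reduction to the linear part

For a relaxed control $\alpha'$, define the residual
$$\mathcal R\alpha':=\mathcal K\Big(\sum_i(\alpha_i'-\alpha_i)g_i\Big).$$

**Lemma 3.1.** *Equation (1.1) has a unique solution for every relaxed control. There is $C>0$, independent of the controls, such that*
$$C^{-1}\|\mathcal R\alpha'\|\le\|\xi(\alpha')-\xi(\alpha)\|\le C\|\mathcal R\alpha'\|.$$

*Proof.* Choose $\tau=T/N$ with $L\gamma_\tau<1$. The map that sends $z$ to the output for the data $(x_0,\sum_i\alpha_if_i(\cdot,z))$ is a contraction on $E((0,\tau),Y)$. By Assumption 2.1 (b), repeating this $N$ times gives existence and uniqueness.

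Let $(x',z')=\xi(\alpha')$ and $d:=\sum_i\alpha_i'\big(f_i(\cdot,z')-f_i(\cdot,z)\big)$. Then
$$\xi(\alpha')-\xi(\alpha)=\mathcal R\alpha'+\mathcal Kd,\qquad \|d(t)\|\le L\|z'(t)-z(t)\|.$$
Hence $\|\mathcal R\alpha'\|\le(1+KL)\|\xi(\alpha')-\xi(\alpha)\|$.

For the other inequality, let $d_k$ be the $E$-norm of $d$ on $((k-1)\tau,k\tau)$. Causality and time invariance give
$$d_k\le L\Big(\|\mathcal R\alpha'\|+K\sum_{l<k}d_l+\gamma_\tau d_k\Big).$$
We absorb the last term and use induction on $k$. This yields $\|d\|_E\le C'\|\mathcal R\alpha'\|$ and the claim. □

**Lemma 3.2.** *Let $(\phi_n)_n$ be bounded in $L^\infty(0,T)$.*

1. *$\operatorname{gap}(\phi_n)\to0$ if and only if $\phi_n\rightharpoonup^*0$.*
2. *If $\phi_n\rightharpoonup^*0$ and $h\in E((0,T),W)$, then $\mathcal K(\phi_nh)\rightharpoonup0$ in $\mathcal E$.*

*Moreover, $w\in W_{\mathrm c}$ if and only if $\mathcal K_w\phi_n\to0$ for all weak\* null sequences $(\phi_n)_n$.*

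*Proof.* Step functions are dense in $L^1$, and the primitives of the $\phi_n$ are equi-Lipschitz. This gives (1), compare [12, Thm. 3.4].

For $\ell\in\mathcal E^*$, the functional $\phi\mapsto\ell(\mathcal K(\phi h))$ is continuous under bounded a.e. convergence by (A2). By the Radon–Nikodym theorem it has an $L^1$ density, which gives (2).

The last claim follows from (2) and the weak\* sequential compactness of the unit ball of $L^\infty$. □

**Lemma 3.3** (Cutting and shifting). *Let $w\in E((0,T),W)$, and let $I=(a,b)$ and $I+\sigma$ lie in $(0,T)$. With $\kappa:=(1+K)^2$,*
$$\big\|\mathcal K\big((1_Iw)(\cdot-\sigma)\big)\big\|\le\kappa\|\mathcal Kw\|.$$

*Proof.* Let $(x,z)=\mathcal Kw$. On $[0,b-a]$, the trajectory with initial state $0$ and input $w(a+\cdot)$ equals $(x,z)(a+\cdot)$ minus the free trajectory from $x(a)$. Its norm is therefore at most $(1+K)\|\mathcal Kw\|$.

The trajectory to be estimated vanishes before $a+\sigma$. It is a translate of the one just described on $I+\sigma$, and it is free afterwards. The free part costs another factor $1+K$. □

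For $t_0\in(0,T)$ and large $k$, put $I_k:=(t_0,t_0+T/k)$. For a function $h$ on $(0,T)$, let $\Pi_kh$ be the function on $(0,T)$ that consists of $k$ consecutive copies of $h|_{I_k}$.

**Lemma 3.4** (Periodization). *Let $h\in E((0,T),W)$. Then $\|\mathcal K\Pi_kh\|\le k\kappa\|\mathcal Kh\|$. For a.e. $t_0$, the functions $\Pi_kh$ converge in $E$ to the constant $h(t_0)$.*

*Proof.* The estimate follows from Lemma 3.3. Let $\Theta$ be the function that defines $E$. For $M\in\mathbb N$ and $v\in W$, convexity gives
$$\int_0^T\Theta\big(M\|\Pi_kh-h(t_0)\|\big)\le\frac k2\int_{I_k}\Theta\big(2M\|h-v\|\big)+\frac T2\Theta\big(2M\|v-h(t_0)\|\big).$$
Let $v$ run through a countable set that is dense in the essentially separable range of $h$. By Lebesgue's differentiation theorem, for a.e. $t_0$ and all these $v$ and $M$, the right side tends to $T\Theta(2M\|v-h(t_0)\|)$. This can be made arbitrarily small by the choice of $v$, and (A1) applies. □

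### 3.2. Convergence of all roundings

*Proof of Theorem 2.5.* By Lemma 3.1, convergence of the trajectories is equivalent to convergence of the residuals to zero. The implication (2)⇒(1) is trivial.

(1)⇒(2). By (1), for $\varepsilon>0$ there is $\delta>0$ such that $\|\mathcal R\beta\|\le\varepsilon$ for all binary $\beta$ with $\operatorname{gap}(\beta-\alpha)<\delta$. Let $\alpha'$ be relaxed with $\operatorname{gap}(\alpha'-\alpha)<\delta$, and let $(\beta_k)_k$ be a rounding sequence for $\alpha'$. Then $\|\mathcal R\beta_k\|\le\varepsilon$ for large $k$, and $\mathcal R\beta_k\rightharpoonup\mathcal R\alpha'$ by Lemma 3.2. Hence $\|\mathcal R\alpha'\|\le\varepsilon$.

(2)⇒(3). Fix $i\ne j$ and put $\mu:=\min\{\alpha_i,\alpha_j\}$ and $h:=\mu(g_i-g_j)$. If $|\phi_n|\le1$ and $\phi_n\rightharpoonup^*0$, then (2) applies to the relaxed controls $\alpha+\phi_n\mu(e_i-e_j)$. Therefore
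$$\mathcal K(\phi_nh)\to0\quad\text{for every such sequence.}\tag{3.1}$$

Let $t_0$ be as in Lemma 3.4, and fix $k$ and such a sequence. The function $\phi_n\Pi_kh$ is a sum of $k$ translates of functions $1_{I_k}\psi_{n,l}h$. Here $\psi_{n,l}$ is the $l$-th piece of $\phi_n$, moved to $I_k$ and extended by zero. Each sequence $(\psi_{n,l})_n$ is weak\* null, so (3.1) and Lemma 3.3 give $\mathcal K(\phi_n\Pi_kh)\to0$. Thus
$$\limsup_n\|\mathcal K_{h(t_0)}\phi_n\|\le K\|\Pi_kh-h(t_0)\|_E .$$
Letting $k\to\infty$ shows $h(t_0)\in W_{\mathrm c}$. Since $W_{\mathrm c}$ is a subspace, (3) follows.

(3)⇒(2). Put $\phi_{n,i}:=\alpha_i^n-\alpha_i$. Let $\bar g(t):=g_{j(t)}(t)$, where $j(t)$ is the smallest index with $\alpha_{j(t)}(t)>0$. Since $\sum_i\phi_{n,i}=0$,
$$\mathcal R\alpha^n=\sum_i\mathcal K\big(\phi_{n,i}(g_i-\bar g)\big).$$
On $\{\alpha_i=0\}$, the functions $\phi_{n,i}$ are nonnegative and weak\* null, so they tend to zero in $L^1$. By (A2), the contribution of this set tends to zero.

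The remaining function $1_{\{\alpha_i>0\}}(g_i-\bar g)$ has values in $W_{\mathrm c}$. By (A3), it lies within $\varepsilon$ in $E$ of a simple function $\sum_l1_{\Omega_l}w_l$ with $w_l\in W_{\mathrm c}$. Lemma 3.2 gives $\mathcal K_{w_l}(1_{\Omega_l}\phi_{n,i})\to0$ for each $l$. Hence $\limsup_n\|\mathcal R\alpha^n\|\le mK\varepsilon$, and $\varepsilon$ was arbitrary. □

### 3.3. Existence of a convergent rounding

The definition of $W_{\mathrm r}$ supplies one sequence of inputs with small response. These inputs need not be two-valued, and they may live on a small part of $(0,T)$. We first spread them over the whole interval and then superpose them until the control bounds are reached. For fixed $w$, put
$$N(\psi):=\|\mathcal K_w\psi\|+\operatorname{gap}(\psi).$$
This norm tends to zero along bounded sequences that tend to zero in $L^2$.

**Lemma 3.5.** *For $w\in W_{\mathrm r}$, there is $c>0$ with the following property. For every measurable $\mu:(0,T)\to[0,1]$, there are $\chi_k$ with $|\chi_k|\le1$,*
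$$N(\mu\chi_k)\to0\qquad\text{and}\qquad\liminf_k\|\mu\chi_k\|_{L^2}^2\ge c\|\mu\|_{L^2}^2 .$$

*Proof.* Take $\phi_n$ as in Definition 2.4, and $c>0$ with $\|\phi_n\|_{L^2}^2\ge cT$ for all $n$. Given $k$, choose $n$ with $\|\mathcal K_w\phi_n\|\le k^{-2}$. Divide $(0,T)$ into $2k$ equal cells. On one of them, say $I$, the mean of $\phi_n^2$ is at least $c$. On the $l$-th cell, let $\chi_k$ be $(-1)^l$ times the translate of $\phi_n|_I$.

Group the cells into $k$ consecutive pairs, and let $\mu_k$ be the average of $\mu$ on each pair. The integral of $\chi_k$ over each pair vanishes. Together with Lemma 3.3, this gives
$$\|\mathcal K_w(\mu_k\chi_k)\|\le\frac{2\kappa}k,\qquad \operatorname{gap}(\mu_k\chi_k)\le\frac Tk,\qquad \|\mu_k\chi_k\|_{L^2}^2\ge c\|\mu_k\|_{L^2}^2 .$$
Since $0\le\mu_k\le1$ and $\mu_k\to\mu$ in $L^2$, we may replace $\mu_k$ by $\mu$ in the limit. □

**Lemma 3.6.** *Let $w\in W_{\mathrm r}$ and $\varepsilon>0$, and let $a,b\ge0$ be measurable with $a+b\le1$. Then there is a measurable $\psi$ with $\psi(t)\in\{-a(t),b(t)\}$ a.e. and $N(\psi)<2\varepsilon$.*

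*Proof.* The set $P:=\{\psi:-a\le\psi\le b,\ N(\psi)<\varepsilon\}$ contains $0$. Put $\sigma:=\sup_{\psi\in P}\|\psi\|_{L^2}^2$.

For $\psi\in P$, let $\mu_\psi:=\min\{\psi+a,\,b-\psi\}$, and take $\chi_k$ from Lemma 3.5 for $\mu_\psi$. Then $\psi+\mu_\psi\chi_k\in P$ for large $k$. Also $\int\psi\mu_\psi\chi_k\to0$ by Lemma 3.2 (1). Expanding the square gives
$$\sigma\ge\|\psi\|_{L^2}^2+c\|\mu_\psi\|_{L^2}^2 ,$$
with $c$ independent of $\psi$. Hence $\mu_{\psi_n}\to0$ in $L^2$ along any maximizing sequence $(\psi_n)_n\subset P$.

Let $\tilde\psi_n(t)$ be the element of $\{-a(t),b(t)\}$ nearest to $\psi_n(t)$, with $b(t)$ in case of a tie. Then $|\tilde\psi_n-\psi_n|=\mu_{\psi_n}$, so $N(\tilde\psi_n)<2\varepsilon$ for large $n$. □

*Proof of Theorem 2.6.* Assume (2.1) and put $D(\beta):=\|\mathcal R\beta\|+\operatorname{gap}(\beta-\alpha)$.

*Step 1: separating two modes.* Let $\alpha'$ be a relaxed control such that each $\alpha_k'$ vanishes wherever $\alpha_k$ does. Fix $i<j$ and $\varepsilon>0$, and put $\Omega:=\{\alpha_i'\alpha_j'>0\}$. The function $h:=1_\Omega(g_i-g_j)$ has values in $W_{\mathrm r}$, which contains $0$. By (A3), there are a finite measurable partition $(\Omega_l)_l$ of $\Omega$ and $w_l\in W_{\mathrm r}$ with $\|h-\sum_l1_{\Omega_l}w_l\|_E<\varepsilon$.

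Apply Lemma 3.6 to $w_l$, $a=1_{\Omega_l}\alpha_i'$ and $b=1_{\Omega_l}\alpha_j'$. We obtain functions $\psi_l$ that vanish outside $\Omega_l$, with
$$\sum_l\big(\|\mathcal K_{w_l}\psi_l\|+\operatorname{gap}(\psi_l)\big)<\varepsilon .$$
Put $\psi:=\sum_l\psi_l$ and $\alpha'':=\alpha'+\psi(e_i-e_j)$. This is a relaxed control with $\alpha_i''\alpha_j''=0$ a.e., and each $\alpha_k''$ vanishes wherever $\alpha_k'$ does. Since $\mathcal R\alpha''-\mathcal R\alpha'=\mathcal K(\psi h)$, we have
$$D(\alpha'')\le D(\alpha')+(1+K)\varepsilon .$$

*Step 2: all modes.* Start from $\alpha$ and perform Step 1 once for each pair $i<j$. The zero sets of the components only grow, so separated pairs remain separated. The final control is therefore binary. Since $\varepsilon$ is arbitrary, the infimum of $D$ over binary controls is zero.

*Step 3: prescribed grids.* Let $\beta$ be binary, and let $\bar\beta_n$ be its cellwise average on $\mathcal G_n$. Let $\tilde\beta_n$ be a unit vector nearest to $\bar\beta_n$ on each cell. Then $|\tilde\beta_n-\beta|\le2|\bar\beta_n-\beta|\to0$ in $L^1$, so $D(\tilde\beta_n)\to D(\beta)$ by (A2).

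Now let $\beta_n$ minimize $D$ among the finitely many binary controls on $\mathcal G_n$. Then $\limsup_nD(\beta_n)\le D(\beta)$ for every binary $\beta$. Step 2 gives $D(\beta_n)\to0$, and Lemma 3.1 proves the first assertion.

*Step 4: necessity for $m=2$.* Put $\phi_n:=\beta_{n,1}-\alpha_1$, $h:=g_1-g_2$ and $\mu:=\min\{\alpha_1,\alpha_2\}$. Lemma 3.1 gives $\mathcal K(\phi_nh)\to0$. Since $\beta_n$ is binary, $\mu\le|\phi_n|\le1$.

Let $t_0$ be a Lebesgue point of $\mu^2$ with $\mu(t_0)>0$ at which $\Pi_kh\to h(t_0)$. By Lemma 3.4, we can choose $n_k$ with $\|\mathcal K\Pi_k(\phi_{n_k}h)\|\le1/k$. For $\chi_k:=\Pi_k\phi_{n_k}$, we have $\Pi_k(\phi_{n_k}h)=\chi_k\Pi_kh$. Therefore
$$\|\mathcal K_{h(t_0)}\chi_k\|\le\frac1k+K\|\Pi_kh-h(t_0)\|_E\to0,\qquad \|\chi_k\|_{L^2}^2\ge k\int_{I_k}\mu^2\to T\mu(t_0)^2>0 .$$
Thus $h(t_0)\in W_{\mathrm r}$. □

### 3.4. Criteria for the two sets

We write $s=\lambda+\mathrm i\omega$ and $\hat\phi(s):=\int_0^Te^{-st}\phi(t)\,dt$.

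*Proof of Theorem 2.7.* The implication (1)⇒(2) follows from Theorem 2.5, and (3)⇒(4) is trivial.

(2)⇒(3). Sum-Up-Rounding alternates between the two modes. Thus $\phi_n:=\beta_{n,1}-\frac12$ equals $\frac12(-1)^l$ on the $l$-th cell, $0\le l<n$, and (2) says $\mathcal K_w\phi_n\to0$.

For large $\omega$, write $\omega=\pi n/T+\theta$ with $0\le\theta<\pi/T$. Put $h:=T/n$ and $q:=-e^{-sh}=e^{-(\lambda+\mathrm i\theta)h}$. Summing a geometric series gives
$$\hat\phi_n(s)=\frac{(1+q)(1-q^n)}{2s(1-q)} .$$
We have $|1-q^n|\ge1-e^{-\lambda T}$ and $|1-q|\le(\lambda+\pi/T)h$. As $\omega\to\infty$, we also have $q\to1$ and $|s|h\to\pi$. Hence $|\hat\phi_n(s)|$ stays away from zero, and (B.1) gives $\eta_w(\omega)\to0$.

(4)⇒(5). Choose $\omega_n\to\infty$ with $\eta_w(\omega_n)\to0$, and put $\phi_n(t):=e^{\lambda(t-T)}\cos(\omega_nt)$. Then $|\phi_n|\le1$, and the $L^2$-norms have a positive limit. Taking real parts in (B.2) gives $\mathcal K_w\phi_n\to0$.

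*The Hilbert setting.* Let $|\phi|\le1$, extended by zero beyond $T$. Let $(x,z)$ be the trajectory on $[0,\infty)$ with initial state $0$ and input $\phi w$. Lemma B.1 and Plancherel's theorem give
$$Q(\phi):=\int_0^\infty e^{-2\lambda t}\big(\|x\|^2+\|z\|^2\big)\,dt=\frac1{2\pi}\int_{\mathbb R}\eta_w(\omega)^2\,|\hat\phi(\lambda+\mathrm i\omega)|^2\,d\omega .\tag{3.2}$$
The trajectory is free after $T$, so $Q(\phi)\le C\|\mathcal K_w\phi\|^2$.

For a converse estimate, put $x:=0$ at negative times. Assumption 2.1 gives
$$\|x(t)\|\le K\|x(t')\|+K\varrho(\varepsilon)\|w\|\qquad\text{for }t-\varepsilon\le t'\le t\le T,$$
with $\varrho$ from Appendix A. Averaging over $t'$ yields
$$\|x\|_{C([0,T],X)}\le K\varepsilon^{-1/2}e^{\lambda T}Q(\phi)^{1/2}+K\varrho(\varepsilon)\|w\| .$$
The output either equals $x$ or is measured in $L^2$. Consequently, for $|\phi_n|\le1$,
$$\mathcal K_w\phi_n\to0\iff Q(\phi_n)\to0 .\tag{3.3}$$

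Now let $\phi_n\rightharpoonup^*0$. Then $\hat\phi_n(\lambda+\mathrm i\,\cdot)\to0$ pointwise and boundedly, hence in $L^2$ on bounded intervals. Its squared $L^2(\mathbb R)$-norm is $2\pi\|e^{-\lambda\cdot}\phi_n\|_{L^2}^2$. Since $\eta_w$ is even and bounded, (3.2) gives
$$\limsup_nQ(\phi_n)\le T\limsup_{\omega\to\infty}\eta_w(\omega)^2,$$
$$\liminf_nQ(\phi_n)\ge e^{-2\lambda T}\,\liminf_{\omega\to\infty}\eta_w(\omega)^2\;\liminf_n\|\phi_n\|_{L^2}^2 .$$
By (3.3), the first inequality proves (3)⇒(1). If $w\in W_{\mathrm r}$, Lemma 3.5 with $\mu\equiv1$ provides a weak\* null sequence with $Q(\chi_k)\to0$ and $\liminf_k\|\chi_k\|_{L^2}>0$. The second inequality then proves (5)⇒(4). □

*Proof of Proposition 2.8.* (1)⇒(2). The set $\{x_\phi(t):|\phi|\le1,\ t\le T\}$ is relatively compact in $X$, and $S(h)\to I$ uniformly on compact sets.

(2)⇒(3). The vector $v:=\frac1h\int_0^hS(\sigma)Bw\,d\sigma$ lies in $X$. For this $v$, the integral in (3) equals $\frac1h\int_0^h(I-S(\sigma))x_\phi(t)\,d\sigma$.

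(3)⇒(1). By density, we may take $v\in D(A)$ in (3). With $\Phi(t):=\int_0^t\phi$, integration by parts as in [12, 16] gives
$$\int_0^tS(t-s)v\,\phi(s)\,ds=\Phi(t)v+\int_0^tS(t-s)Av\,\Phi(s)\,ds .$$
The right side is bounded by $C_v\operatorname{gap}(\phi)$. Thus (3) implies $\mathcal K_w\phi_n\to0$ for all weak\* null sequences, and Lemma 3.2 applies.

If $Bw\in X$, then (3) is trivial. Finally, let $S$ be norm continuous on $(0,\infty)$, and put $x_\phi:=0$ at negative times. We have
$$\|x_\phi(t)-S(\varepsilon)x_\phi(t-\varepsilon)\|\le K\varrho(\varepsilon)\|w\|,$$
and $\|(S(h)-I)S(\varepsilon)\|\to0$ as $h\downarrow0$ for each $\varepsilon>0$. This gives (2). □

## 4. Examples

**Example 4.1** (Boundary control of the heat equation). Let $\Omega$ be a smooth bounded domain, $X=L^2(\Omega)$ and $W=L^2(\partial\Omega)\times L^2(\Omega)$. The first input component is Dirichlet or Neumann data, and the second is a distributed source. In both cases $\|S(t)B\|\le C_\varepsilon t^{-3/4-\varepsilon}$ on $(0,T]$ for every $\varepsilon>0$, see [10, Chap. 3]. Hence $B$ is $L^p$-admissible for $p>4$.

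The semigroup is analytic, so $W_{\mathrm c}=W$. Every rounding sequence therefore gives convergence in $C([0,T],L^2(\Omega))$, for all Lipschitz $f_i:[0,T]\times X\to W$ with $f_i(\cdot,0)\in L^p$.

**Example 4.2** (Switching in the principal part). Let $V\subset X\subset V^*$ be a Gelfand triple of Hilbert spaces, with no compactness assumed. Consider
$$\dot x+\sum_i\alpha_i(t)\mathcal A_i(t,x)=0 .$$
The maps $\mathcal A_i(t,\cdot):V\to V^*$ are Lipschitz with constant $M$ and strongly monotone with constant $c>0$. They are strongly measurable in $t$, with $\mathcal A_i(\cdot,0)\in L^2$.

Let $\Lambda:V\to V^*$ be the Riesz map and $\theta>M^2/(2c)$. Take $A=-\theta\Lambda$, $W=V^*$, $Y=V$, $z=x$, $E=L^2$ and $f_i=\theta\Lambda-\mathcal A_i$, with $B$ the inclusion. The energy estimate gives Assumption 2.1 with $\gamma\le1/\theta$. As in the classical contraction argument for monotone operators, $L^2\le\theta^2-2\theta c+M^2<\theta^2$. Thus $L\gamma<1$.

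For $\operatorname{Re}s>0$, the operators $G(s)=(s+\theta\Lambda)^{-1}:V^*\to V$ are bounded by $1/\theta$. On the dense subspace $V$, they satisfy $\|G(s)w\|_V\le\|w\|_V/|s|$. Hence $\eta_w(\omega)\to0$ for all $w$, and every rounding sequence gives convergence in $C([0,T],X)\cap L^2((0,T),V)$.

**Example 4.3** (One actuator, three behaviors). Fix $\zeta\in(0,\pi)$, and let $\Delta$ be the Dirichlet Laplacian on $(0,\pi)$. Consider
$$\ddot q+(-\Delta)^rq=w_0\delta_\zeta+w_1,\qquad (w_0,w_1)\in W=\mathbb R\times L^2(0,\pi),$$
in the state case, with $x=(q,\dot q)$ in the energy space. This is a string for $r=1$ and a hinged beam for $r=2$.

The eigenfrequencies are $\nu_k=k^r$, and $\delta_\zeta$ has the coefficients $b_k=\sqrt{2/\pi}\sin k\zeta$. The $\nu_k$ are distinct integers, so Bessel's inequality gives $L^2$-admissibility. The component $w_1$ contributes $o(1)$ to $\eta_w$. For the point force,
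$$\|(\lambda+\mathrm i\omega-A)^{-1}B(1,0)\|^2=\frac12\sum_{k\ge1}\sum_\pm\frac{b_k^2}{\lambda^2+(\omega\pm\nu_k)^2}.\tag{4.1}$$
The addition theorem gives $|\sin k\zeta|+|\sin(k+1)\zeta|\ge\sin\zeta$, so $b_k^2+b_{k+1}^2\ge\pi^{-1}\sin^2\zeta$.

For the string, (4.1) is therefore bounded away from zero. By Theorem 2.7, $W_{\mathrm c}=W_{\mathrm r}=\{0\}\times L^2$.

For the beam, (4.1) does not tend to zero along $\omega=k^2$. At $\omega=k^2+k$, however, the distinct integers $\pm\nu_j$ all have distance at least $k$ from $\omega$. Thus (4.1) is at most $\frac2\pi\sum_{l\ge k}l^{-2}$, which tends to zero. Hence $W_{\mathrm c}=\{0\}\times L^2$ and $W_{\mathrm r}=W$.

For the heat equation with the same actuator and $X=L^2(0,\pi)$, the operator $B$ is $L^2$-admissible because $\delta_\zeta\in H^{-1}$. Proposition 2.8 gives $W_{\mathrm c}=W$.

Now switch the actuator on and off. That is, let $f_1=(1,F)$ and $f_2=(0,F)$, with any Lipschitz $F:X\to L^2(0,\pi)$. For every relaxed control that is not binary a.e., we obtain the following in $C([0,T],X)$.

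| Equation | All rounding sequences converge | Some binary sequence converges |
|---|---|---|
| Heat | yes | yes |
| Beam | no | yes |
| String | no | no |

For $\alpha\equiv(\frac12,\frac12)$, the residual is that of the test problem. So Sum-Up-Rounding on equidistant grids fails to converge for the beam, although suitable binary controls on the same grids do converge.

**Example 4.4** (The Hilbert structure cannot be dropped). Let $T=2\pi$ and $N_j:=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. Let $X$ be the reflexive space of complex sequences with
$$\|x\|^2=\sum_j\Big(\sum_{k\in N_j}|x_k|\Big)^2,$$
regarded as a real space. In the state case, take $(Ax)_k=\mathrm ikx_k$, $W=\mathbb R$ and $Bw=wb$, where $b_k=2^{-j/2}$ for $k\in N_j$.

The Cauchy–Schwarz and Bessel inequalities give $\|x_\phi(t)\|^2\le2\pi\|\phi\|_{L^2}^2$, so $B$ is $L^2$-admissible. Moreover,
$$\|(\lambda+\mathrm i\omega-A)^{-1}b\|^2=\sum_j2^{-j}\Big(\sum_{k\in N_j}\frac1{|\lambda+\mathrm i(\omega-k)|}\Big)^2 .$$
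Each inner sum is at most $C(1+j)$ and tends to zero as $|\omega|\to\infty$. Dominated convergence gives $\eta_1(\omega)\to0$.

The Rudin–Shapiro signs $\epsilon_k$ satisfy $|\sum_{k\in N_j}\epsilon_ke^{\mathrm ikt}|\le2^{(j+1)/2}$, see [15]. The functions
$$\phi_j:=2^{-(j+1)/2}\sum_{k\in N_j}\epsilon_k\cos kt$$
are thus bounded by one and weak\* null. However, $\|x_{\phi_j}(2\pi)\|=\pi/\sqrt2$ for all $j$. Hence $1\notin W_{\mathrm c}$.

## 5. Conclusion

Under Assumptions 2.1 and 2.3, the theorem of Manns and Kirches holds precisely when the differences of simultaneously active modes are compact directions. With unbounded control action, the relaxation can remain exact after this property is lost. A small integrality gap then no longer suffices, and the rounding has to take the dynamics into account. In the Hilbert setting, both properties can be read off from the transfer function.

The results have three limitations. We prove no convergence rates. The rounding in Theorem 2.6 is not given by a linear-time algorithm. For an individual problem with three or more modes, (2.1) is only shown to be sufficient, whereas Theorem 2.5 and Corollary 2.9 are equivalences for any number of modes.

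## Appendix A. The spaces $E$

Let $\Theta:[0,\infty)\to[0,\infty)$ be convex with $\Theta(0)=0$ and $\Theta\not\equiv0$. For a bounded interval $I$ and a Banach space $Z$, the Orlicz heart $E(I,Z)$ consists of the strongly measurable $h$ with $\int_I\Theta(M\|h\|)<\infty$ for all $M>0$. Its norm is
$$\|h\|_E:=\inf\Big\{a>0:\int_I\Theta(\|h\|/a)\le1\Big\}.$$
The choice $\Theta(s)=s^p$ gives $L^p$. The norm is monotone and translation invariant, and $L^\infty\subset E\subset L^1$ continuously. We use three standard facts.

**(A1)** $h_n\to0$ in $E$ if and only if $\int_I\Theta(M\|h_n\|)\to0$ for all $M\in\mathbb N$.

**(A2)** If $h_n\to0$ in measure and the $\|h_n(\cdot)\|$ have a common majorant in $E$, then $h_n\to0$ in $E$. In particular, $\varrho(\tau):=\|1\|_{E(0,\tau)}\to0$ as $\tau\downarrow0$.

**(A3)** If $h\in E$ takes its values a.e. in a set $Z_0\ni0$, then $h$ is a limit in $E$ of simple functions with values in $Z_0$.

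Fact (A1) follows from the definition of the norm and convexity, and (A2) from (A1) and dominated convergence. For (A3), approximate $h$ uniformly by a countably valued function with values in its range, and truncate using (A2).

## Appendix B. Transfer functions

The following facts are standard for $E=L^p$, see [17, Chap. 4]. We include proofs for general $E$. All spaces are complexified, and $X\times Y$ carries the norm $(\|x\|^2+\|z\|^2)^{1/2}$.

Let $s=\lambda+\mathrm i\omega$, $w\in W$ and $v:=(s-A)^{-1}Bw\in X$. The initial state $v$ and the input $e^{st}w$ produce the state $e^{st}v$. By Assumption 2.1 (b), the output satisfies $z(\tau+\cdot)=e^{s\tau}z$ for all $\tau>0$. Hence $z(t)=e^{st}G(s)w$ a.e. for a constant vector, and this defines $G(s)w$. Since the system is real, $\eta_w$ is even.

**Lemma B.1.** *Let $\phi\in L^\infty(0,T)$ be extended by zero. The trajectory with initial state $0$ and input $\phi w$ has the Laplace transform $\hat\phi(s)H(s)w$ at $s$. The function $\eta_w$ is bounded. Moreover, with $C$ independent of $\omega$ and $\phi$,*
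$$|\hat\phi(s)|\,\eta_w(\omega)\le C\|\mathcal K_w\phi\|,\tag{B.1}$$
$$\|\mathcal K_w(e^{s\cdot})\|\le C\eta_w(\omega).\tag{B.2}$$

*Proof.* On $(l,l+1)$, the free trajectory from $x_0$ has norm at most $K_1\|S(l)x_0\|$. Its Laplace integral on $\operatorname{Re}s=\lambda$ thus converges absolutely and is bounded by $C\|x_0\|$. The Laplace transform in the statement is therefore bounded by $C\|\mathcal K_w\phi\|$, and it depends continuously on $\phi\in E(0,T)$.

Let $F_a$ be the free trajectory that starts from $v$ at time $a$, extended by zero to earlier times. For $\phi=e^{s\cdot}1_{[a,b)}$, the trajectory is
$$1_{[a,b)}e^{s\cdot}H(s)w-e^{sa}F_a+e^{sb}F_b .$$
The Laplace transforms at $s$ of the last two terms cancel. What remains is $(b-a)H(s)w=\hat\phi(s)H(s)w$. Such functions $\phi$ span a dense subspace of $E(0,T)$, which proves the formula and (B.1).

Taking $[a,b)=[0,T)$ in the last display gives (B.2). The same choice in (B.1) shows that $\eta_w$ is bounded. □
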